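# From one centre to many: a (3+ε)-approximation for clustering over a convex set, with matching hardness in the max-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of the distances from $m$ points to the nearest of $p$ centres is to be minimized, with the centres in a compact convex set and an arbitrary norm. Suppose that distances can be evaluated and that the one-centre problem can be solved to any fixed relative accuracy. A deterministic method is given which then comes within a factor $3+\varepsilon$ of the global minimum. For fixed $\varepsilon$, its number of one-centre problems and other operations is polynomial in $m$, uniformly in $p$. For fixed $p$, polynomially many convex programs give the factor $3-2/p+\varepsilon$. For the 1-norm and the max-norm over a rational polytope, both methods run in polynomial time. For the max-norm over polytopes, the constants $3$ and $3-2/p$ are best possible unless P = NP.

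**Key words:** cluster analysis, continuous $k$-median, global optimization, truncation, approximation threshold.

## 1. Introduction

Let points $a_1,\dots,a_m\in\mathbb R^n$, a norm and a nonempty compact convex set $S\subset\mathbb R^n$ be given. We study the clustering problem

$$f(x_1,\dots,x_p)=\sum_{i=1}^m\min_{l=1,\dots,p}\|x_l-a_i\|\longrightarrow\min,\qquad x_1,\dots,x_p\in S. \tag{1}$$

Its optimal value is denoted by $f_p$. The dimension $n$ is part of the input.

Demyanov, Bagirov and Rubinov (2002) treated (1) by a local method which discards most of the codifferential of $f$. They experimented with the 1-norm, the 2-norm and the max-norm, and obtained results close to those of a global method. They had no bound on the error in the objective, and their conclusions concerned a small number of clusters. This leaves a basic question. How close to the global minimum of (1) can one be sure to come with polynomial work, whatever the norm, the set $S$ and the number $p$?

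The standard approach replaces $S$ by a finite set of candidates. The projections of the data on $S$ lose a factor 3, and the data themselves lose a factor 2 if they lie in $S$. For fixed $p$ the candidates can be enumerated. For general $p$ one needs an algorithm for the discrete $k$-median problem. Its ratio has been lowered to $2+\varepsilon$ (Cohen-Addad et al., 2025), to $1.95$ (Buhai et al., 2026) and, in a recent preprint, to $1+2/e+\varepsilon$ (OpenAI, 2026). The last result gives about $5.21$ for (1), and about $3.47$ when $S$ contains the data. Special norms can do better: see Byrka et al. (2026) for the Euclidean norm without constraints.

In the other direction, Cohen-Addad, Karthik and Lee (2021) proved that the factor $2-\varepsilon$ is NP-hard for the max-norm, even without constraints. Chakrabarty, Negahbani and Sarkar (2022) asked whether continuous $k$-median in a general metric space can be approximated better than by twice the discrete ratio.

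We prove three results.

* If the case $p=1$ can be solved to any fixed relative accuracy, then (1) can be solved within the factor $3+\varepsilon$ for every $p$, with polynomial work for fixed $\varepsilon$ (Theorem 4.1).
* For fixed $p$, polynomially many convex programs give the factor $3-2/p+\varepsilon$ (Theorem 5.1).
* For every fixed $p\ge2$, the factor $3-2/p-\varepsilon$ is NP-hard when the norm is the max-norm and $S$ is a polytope given by inequalities (Theorem 5.2).

Thus, unless P = NP, the approximation threshold of (1) for the max-norm over polytopes is exactly $3-2/p$ for fixed $p$, and exactly $3$ when $p$ is part of the input. The first result also improves $3.47$ to $3+\varepsilon$ for the unconstrained problem, in particular for the max-norm. It answers the question of Chakrabarty et al., relative to the best known discrete ratio, in spaces where the one-centre problem is tractable.

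The main difficulty is that the best position of even one additional centre is found by minimizing a minimum of $2^m$ convex functions. Following the idea of truncation in Demyanov et al. (2002), we keep only $m^2$ of these pieces. This can miss a very good centre altogether. The key estimate (Proposition 3.2) shows that, on average over a suitable range of stages, the retained pieces still suffice for the factor 3.

Several tools come from earlier work. Greedy insertion at a fixed price, and the accounting for it, are due to Jain et al. (2003). Our levels $\kappa_j$ resemble the radii of Mettu and Plaxton (2003). Changing the price slowly was used by Ahmadian et al. (2020). Walking between greedy solutions with a few unpaid centres per stage is due to Cohen-Addad et al. (2025), who need logarithmically many stages and a finite candidate set. We obtain a constant number of stages by combining the levels with shifting in the manner of Hochbaum and Maass (1985). Sources for the remaining steps are named where they are used.

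Section 2 introduces the truncation. In Section 3 we construct a solution with a bounded number of surplus centres, and in Section 4 the surplus is removed. Section 5 treats fixed $p$ and the lower bounds. Conclusions are drawn in Section 6.

## 2. One-centre problems and truncated families

Put $I=\{1,\dots,m\}$. For a finite set or tuple $Z$ of points of $S$ let

$$D_j(Z)=\min_{z\in Z}\|z-a_j\|,\qquad f(Z)=\sum_{j\in I}D_j(Z),$$

with $D_j(\emptyset)=+\infty$. Since $f_k=f_m$ for $k\ge m$, we assume that the prescribed number of centres is at most $m$.

Fix an integer $N\ge10$ and put $\delta=1/N$, $\gamma=1+\delta$. Our assumption is the following.

**(A)** Distances can be evaluated, and for each nonempty $J\subset I$ one can compute $c_J\in S$ with

$$w(J):=\sum_{i\in J}\|c_J-a_i\|\le\gamma\min_{c\in S}\sum_{i\in J}\|c-a_i\|.$$

One point $c_J$ is fixed for each $J$, and $c_i$ stands for $c_{\{i\}}$. An *operation* is a use of (A), an arithmetic operation or a comparison.

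Put $d_{ij}=\gamma\|a_i-a_j\|$. When a point $o\in S$ is under consideration, put $r_i=\gamma\|o-a_i\|$. Then

$$d_{ij}\le r_i+r_j,\qquad r_i\le d_{ij}+r_j,\qquad w(J)\le\sum_{i\in J}r_i. \tag{2}$$

We first need a rough solution. Let $o\in S$ and $\emptyset\ne C\subset I$. Choose $i\in C$ with $a_i$ nearest to $o$, and put $\hat o=c_i$. Then

$$\|\hat o-o\|\le(2+\delta)\min_{j\in C}\|o-a_j\|,\qquad \|\hat o-a_j\|\le(3+\delta)\|o-a_j\|\quad(j\in C). \tag{3}$$

So some $k$-tuple from $T=\{c_1,\dots,c_m\}$ has value at most $(3+\delta)f_k$.

Single-swap local search approximates metric $k$-median over a finite candidate set within the factor $5+\delta$ (Arya et al., 2004). Apply it to $T$, starting from the points $c_i$ for $k$ indices chosen by the farthest-point rule (Gonzalez, 1985). The starting value is at most $4mf_k$, so polynomially many operations suffice. We obtain a *rough solution*, a $k$-tuple from $T$ whose value $V$ satisfies

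$$f_k\le V\le16f_k. \tag{4}$$

If $V=0$, this tuple is optimal. We assume $V>0$ whenever (4) is used.

For $\beta\in\mathbb R^m$ consider the insertion function

$$c\longmapsto\sum_{i\in I}\min\{\beta_i,\|c-a_i\|\}=\min_{J\subset I}\Big(\sum_{i\notin J}\beta_i+\sum_{i\in J}\|c-a_i\|\Big).$$

We retain only the pieces indexed by the *truncated family* $\mathcal J(\beta)$. It consists of the nonempty sets

$$\{i\in I\mid\beta_i-d_{ij}\ge s\},\qquad j\in I,\ s\in\mathbb R,$$

and has at most $m^2$ members.

For $\rho\ge0$ let $[t]_\rho=t$ if $t\ge2\rho$, and $[t]_\rho=0$ otherwise. This function is nonnegative and nondecreasing. For $\lambda>0$ call $\beta$ *$\lambda$-saturated* if

$$\sum_{i\in C}[\beta_i-r_i]_\rho\le\lambda,\qquad\text{where }\rho=\min_{i\in C}r_i, \tag{5}$$

for all $o\in S$ and all nonempty $C\subset I$. Saturation is preserved when $\beta$ decreases or $\lambda$ increases.

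PROPOSITION 2.1. *If $\sum_{i\in J}\beta_i-w(J)\le\lambda$ for all $J\in\mathcal J(\beta)$, then $\beta$ is $\lambda$-saturated.*

*Proof.* Given $o$ and $C$, take $j\in C$ with $r_j=\rho$ and put $J=\{i\in I\mid\beta_i-d_{ij}\ge\rho\}$. By (2), $\beta_i\ge r_i$ for all $i\in J$. Again by (2), every $i$ with $\beta_i-r_i\ge2\rho$ belongs to $J$. If $J$ is empty, the sum in (5) is zero. Otherwise it is at most

$$\sum_{i\in J}(\beta_i-r_i)\le\sum_{i\in J}\beta_i-w(J)\le\lambda.\qquad\square$$

Let $\mathcal E$ be the family of nonempty sets $\{i\mid d_{ij}+d_{ij'}\le s\}$, where $j,j'\in I$ and $s\in\mathbb R$. It has at most $m^3$ members. The *level* of $a_j$ at the price $\lambda>0$ is

$$\kappa_j=\kappa_j(\lambda)=\min_{J\in\mathcal E}\frac1{|J|}\Big(\lambda+w(J)+\sum_{i\in J}d_{ij}\Big). \tag{6}$$

PROPOSITION 2.2. *The levels have the following properties.*

(a) *$\kappa_j>0$, $\ |\kappa_i-\kappa_j|\le d_{ij}$, and $\sum_j\kappa_j\le m\lambda+2V$.*

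(b) *$\kappa_j$ is nondecreasing and 1-Lipschitz in $\lambda$.*

(c) *For each $j$ the vector $(\kappa_j-d_{ij})_{i\in I}$ is $\lambda$-saturated.*

*Proof.* Positivity, monotonicity and the two Lipschitz bounds hold for each expression under the minimum in (6). Taking $J=\{i\mid a_i=a_j\}\in\mathcal E$ gives $\kappa_j\le\lambda+\gamma\operatorname{dist}(a_j,S)$. These distances sum to at most $V$, which completes (a) and (b).

For $\beta_i=\kappa_j-d_{ij}$ we have $\mathcal J(\beta)\subset\mathcal E$. By (6), $\sum_{i\in J}\beta_i-w(J)\le\lambda$ for all $J\in\mathcal E$. Now (c) follows from Proposition 2.1. □

## 3. A method of truncated insertion

Fix $k\le m$ and $V$ as in (4). Put

$$\Lambda=12^N,\qquad Q=\Lambda N^2+1,\qquad\eta=\frac{\delta V}{48mQ^2}.$$

All prices $\lambda$ will be positive multiples of $\eta$.

Choose a *shift* $\sigma\in\{0,\dots,N-1\}$ and put

$$U=\{12^\sigma\Lambda^t\mid t\in\mathbb Z\},\qquad W_\sigma=\bigcup_{u\in U}(u/12,\,u).$$

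The $N$ sets $W_\sigma$ are pairwise disjoint.

Define a continuous function $h$ on $(0,\infty)$ as follows. For $u\in U$ it equals $\delta^2u$ on the *flat interval* $[u,\Lambda u/2]$, and it is affine on $[u/2,u]$. Then $h$ is nondecreasing and 1-Lipschitz, and $h(t)\ge\delta^2t/\Lambda$. For $q=0,\dots,Q$ put

$$\theta_j^q=\min\{\kappa_j,\,q\,h(\kappa_j)\},\qquad\beta_j^q(Z)=\min\{\theta_j^q,D_j(Z)\},\qquad\Phi_q(Z)=\sum_j\beta_j^q(Z).$$

We have $\theta_j^0=0$ and $\theta_j^{Q-1}=\theta_j^Q=\kappa_j$. Each $\theta_j^q$ is nondecreasing and $Q$-Lipschitz in $\lambda$.

The *gain* of a point $c$ over $Z$ at stage $q$ is

$$G_q(c\mid Z)=\Phi_q(Z)-\Phi_q(Z\cup\{c\})=\sum_j\max\{0,\ \beta_j^q(Z)-\|c-a_j\|\}.$$

It is nonincreasing in $Z$ and nondecreasing in $\lambda$. Moreover,

$$G_q(c_J\mid Z)\ge\sum_{i\in J}\beta_i^q(Z)-w(J). \tag{7}$$

Each stage has a *test* for a set $Z$.

* For $1\le q<Q$, the test requires that the right-hand side of (7) be at most $\lambda$ for all $J\in\mathcal J(\beta^q(Z))$.
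* For $q=Q$, the test requires that $D_j(Z)\le\kappa_j$ for all $j$.

A failed test supplies a point with gain at least $\lambda$. For $q<Q$ this follows from (7). For $q=Q$, let $D_j(Z)>\kappa_j$. Then $\beta_i^Q(Z)\ge\kappa_j-d_{ij}$ for all $i$. If $J$ attains the minimum in (6), then (7) gives $G_Q(c_J\mid Z)\ge\lambda$.

To *complete* a set at stage $q$ means to insert such points until the test is passed. A chain $\emptyset=Z_0\subset Z_1\subset\dots\subset Z_Q$ is *exact for $\lambda$* if each $Z_q$, $q\ge1$, passes the test of stage $q$ and arises from $Z_{q-1}$ by successive insertions with stage-$q$ gains at least $\lambda$. Completing the stages in turn produces an exact chain.

We have no control over the size of its last set. We therefore pass between exact chains for neighbouring prices through chains of a wider class. Fix $\lambda$, put $\lambda^+=\lambda+\eta$, and mark by $+$ the quantities computed at the price $\lambda^+$. At stage $q$ we use the following terms.

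* A list $g_1,\dots,g_t$ is *paid over $Y$* if $G_q^+(g_i\mid Y\cup\{g_1,\dots,g_{i-1}\})\ge\lambda$ for all $i$.
* For $q<Q$, a set $Z$ is *closed* if $\beta^q(Z)$ is $\lambda^+$-saturated. For $q=Q$, it is closed if $D_j(Z)\le\kappa_j+\eta$ for all $j$.
* A pair $(Y,Z)$ is a *link* if $Z$ is closed and is the union of $Y$, a list paid over $Y$, and at most two further points.

A chain is *admissible for $\lambda$* if $(Z_{q-1},Z_q)$ is a link at stage $q$ for $q=1,\dots,Q$.

Supersets of closed sets are closed. A paid list remains paid when some of its terms are deleted or $Y$ is reduced. By Propositions 2.1 and 2.2(b), a set which passes the test for $\lambda$ or for $\lambda^+$ is closed. Hence chains exact for $\lambda$ or for $\lambda^+$ are admissible for $\lambda$.

Every paid list has length at most

$$\Phi_q^+(\emptyset)/\lambda\le2m+2V/\eta=:B. \tag{8}$$

For fixed $N$ we have $B=O(m)$. This also bounds the number of insertions in a completion.

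In the next three propositions an admissible chain is fixed, and

$$\alpha_j=\sum_{q=1}^Q\big(\beta_j^q(Z_{q-1})-\beta_j^{q-1}(Z_{q-1})\big). \tag{9}$$

PROPOSITION 3.1. *We have $\alpha_j\le\kappa_j$ and*

$$f(Z_Q)+\lambda(|Z_Q|-2Q)\le\sum_j\alpha_j+m(Q^2+1)\eta.$$

*Proof.* The $q$th term of (9) is at most $\theta_j^q-\theta_j^{q-1}$, so $\alpha_j\le\kappa_j$. Since $0\le\Phi_q^+-\Phi_q\le mQ\eta$, each link gives

$$\Phi_q(Z_{q-1})-\Phi_q(Z_q)\ge\lambda(|Z_q|-|Z_{q-1}|-2)-mQ\eta.$$

As $\Phi_0=0$, telescoping yields

$$\Phi_Q(Z_Q)=\sum_j\alpha_j-\sum_{q=1}^Q\big(\Phi_q(Z_{q-1})-\Phi_q(Z_q)\big).$$

Finally, $f(Z_Q)\le\Phi_Q(Z_Q)+m\eta$ because $Z_Q$ is closed. □

PROPOSITION 3.2. *Let $o\in S$, and let $h(\kappa_j)$ have the same value $\bar h$ for all $j\in C\subset I$. Then*

$$\sum_{j\in C}(\alpha_j-\bar h-3r_j)\le\lambda^+.$$

*Proof.* Put $b_j^q=\min\{\kappa_j,D_j(Z_q)\}$. These numbers do not increase with $q$, and $|b_i^q-b_j^q|\le d_{ij}$.

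For $j\in C$ let $t_j$ be the largest number $q\bar h$, $0\le q\le Q$, with $b_j^q>q\bar h$. It exists because $b_j^0=\kappa_j>0$. We have $t_j<\kappa_j\le(Q-1)\bar h$ and

$$b_j^q>t_j\quad\text{whenever }q\bar h\le t_j. \tag{10}$$

The $q$th term of (9) equals $\min\{q\bar h,b_j^{q-1}\}-\min\{(q-1)\bar h,b_j^{q-1}\}$. It is at most $\bar h$, and it vanishes if $(q-1)\bar h>t_j$. Thus $\alpha_j\le t_j+\bar h$, and it suffices to prove

$$\sum_{j\in C}(t_j-3r_j)\le\lambda^+. \tag{11}$$

Delete from $C$ all $j$ with $t_j\le3r_j$. We may assume that $C$ remains nonempty. Put

$$\rho=\min_{j\in C}r_j,\qquad M=\max_{j\in C}(t_j-r_j)=t_{j_0}-r_{j_0}.$$

Then $M>2\rho$, and

$$0<t_j-3r_j\le M-2r_j\qquad(j\in C). \tag{12}$$

Take $s\in[M-\rho,M+\rho]$ and $q=\lceil s/\bar h\rceil$. Since $0<s\le t_{j_0}$ and $t_{j_0}$ is a multiple of $\bar h$, we have $s\le q\bar h\le t_{j_0}$ and $1\le q<Q$.

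For $j\in C$ write $\beta_j(s)=\beta_j^q(Z_q)=\min\{q\bar h,b_j^q\}$. By (10) and (2),

$$b_j^q\ge t_{j_0}-r_{j_0}-r_j=M-r_j.$$

Also $q\bar h\ge M-\rho\ge M-r_j$. If $s\le t_j$, then $q\bar h\le t_j$ and (10) applies to $j$ itself. Therefore

$$\beta_j(s)\ge M-r_j\ \text{ in all cases},\qquad\beta_j(s)\ge s\ \text{ if }s\le t_j. \tag{13}$$

Put $\pi_j(s)=[\beta_j(s)-r_j]_\rho$. Since $Z_q$ is closed, $\sum_{j\in C}\pi_j(s)\le\lambda^+$. So (11) follows once we show that each $\pi_j$ has mean at least $t_j-3r_j$ on $[M-\rho,M+\rho]$. For $\rho=0$ the mean is understood as the value at $M$.

If $M-2r_j\ge2\rho$, then (12) and (13) give $\pi_j(s)\ge M-2r_j\ge t_j-3r_j$ for all $s$.

Let $M-2r_j<2\rho$. Then $\rho>0$ by (12). Consider the interval

$$[\,2r_j+\rho,\ t_j-r_j+\rho\,].$$

It has length $t_j-3r_j$ and lies in $[M-\rho,M+\rho]$. Its points $s$ satisfy $s\le t_j$ and $s-r_j\ge2\rho$, so $\pi_j(s)\ge2\rho$ there by (13). Elsewhere $\pi_j\ge0$. The mean is therefore at least $2\rho(t_j-3r_j)/(2\rho)=t_j-3r_j$. □

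The error $|C|\bar h$ in Proposition 3.2 may be large compared with the cost of a very compact cluster. For such clusters the levels alone give the required bound.

PROPOSITION 3.3. *For all $o\in S$ and $C\subset I$,*

$$\sum_{j\in C}(\alpha_j-3r_j)\le\lambda^++2\delta\sum_{j\in C}r_j+2\sum_{j\in C,\ r_j\in W_\sigma}r_j. \tag{14}$$

*Proof.* We may assume that $C\ne\emptyset$ and $\alpha_j>3r_j$ for all $j\in C$. Then $\kappa_j>3r_j$ on $C$. Put

$$\rho=\min_{j\in C}r_j,\qquad M=\max_{j\in C}(\kappa_j-r_j)=\kappa_{j_0}-r_{j_0}.$$

For $j\in C$ we have $r_j<M/2$ and

$$M/2<M-r_j\le\kappa_{j_0}-d_{jj_0}\le\kappa_j\le M+r_j<3M/2. \tag{15}$$

Let $C'=\{j\in C\mid M-2r_j<2\rho\}$. Since $\rho\le r_j$,

$$M/4<r_j<M/2\qquad(j\in C'). \tag{16}$$

Proposition 2.2(c) for $j_0$, together with (15), gives $\sum_{j\in C\setminus C'}(M-2r_j)\le\lambda$. Also $\alpha_j-3r_j\le\kappa_j-3r_j\le M-2r_j$. Hence

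$$\sum_{j\in C}(\alpha_j-3r_j)\le\lambda+2\rho|C'|. \tag{17}$$

We distinguish three cases.

If $|C'|\le\delta|C|$, then $\rho|C'|\le\delta\sum_{j\in C}r_j$, and (17) gives (14).

Suppose that $[M/2,3M/2]$ is not contained in a flat interval. Then it meets $(u/2,u)$ for some $u\in U$, so $u/3<M<2u$. By (16), $r_j\in W_\sigma$ for all $j\in C'$. Again (17) gives (14).

In the remaining case $|C|<|C'|/\delta$, and by (15) the values $h(\kappa_j)$, $j\in C$, all equal one number $\bar h\le\delta^2M/2$. By (16),

$$|C|\bar h\le\delta M|C'|/2\le2\delta\sum_{j\in C'}r_j.$$

Now (14) follows from Proposition 3.2. □

Call two sets *adjacent* if their symmetric difference has at most one point.

PROPOSITION 3.4. *Given a chain exact for $\lambda^+$, one can construct a sequence of chains admissible for $\lambda$ which starts with the given chain, ends with a chain exact for $\lambda$, and in which consecutive sets $Z_Q$ are adjacent. For fixed $N$ the number of operations is polynomial in $m$.*

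*Proof.* We first describe a *replacement* at one stage $q$. Let $Y,Y'$ be adjacent, and let $g_1,\dots,g_t$ be paid over $Y$. Put $P_i=\{g_1,\dots,g_i\}$ and $P_{t+1}=P_t$, and suppose that $Y\cup P_t$ is closed. Write $\underline Y=Y\cap Y'$ and $\overline Y=Y\cup Y'$. Each of these sets is $Y$ or $Y'$.

Start with an empty list $H$. Record the pairs $(Y,Y\cup P_t)$ and $(\underline Y,\overline Y\cup P_t)$. Then, for $i=t,t-1,\dots,0$, perform the following round.

1. Complete $Y'\cup P_i\cup H$ at the price $\lambda$, appending the inserted points to $H$. After each insertion record $(\underline Y,\ \overline Y\cup P_{i+1}\cup H)$.
2. Record $(\underline Y,\ \overline Y\cup P_i\cup H)$.

Finally record $(Y',Y'\cup H)$.

Consecutive second components are adjacent. They are also closed. A set recorded in step 2 contains a set which passes the test. A set recorded in step 1 contains the closed set recorded just before that round. The final set passes the test.

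Each point of $H$ present in round $i$ was appended in a round $i'\ge i$. Its gain was then at least $\lambda$ over a set containing $\underline Y$, $P_i$ and its predecessors in $H$. So in round $i$ the list $g_1,\dots,g_i$ followed by $H$ is paid over $\underline Y$. The only further points are $g_{i+1}$ and the point of $\overline Y\setminus\underline Y$, when they exist.

Similarly, the points of $H$ can be inserted successively into $Y'$ with gains $G_q\ge\lambda$. Thus all recorded pairs are links, and the last one meets the requirements of an exact chain for $\lambda$ at stage $q$. By (8), at most $2B+4$ pairs are recorded.

We now construct, by induction on $q$, a sequence of at least two partial chains $(Z_0,\dots,Z_q)$ with these properties:

* each consists of links;
* the first is the initial part of the given chain;
* the last is exact for $\lambda$ up to stage $q$;
* consecutive sets $Z_q$ are adjacent.

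For $q=0$ take two copies of $(\emptyset)$. Given the sequence for $q-1$, go through its consecutive members, with last sets $Y,Y'$, and perform a replacement at stage $q$ for each such pair. The first replacement uses the stage-$q$ list of the given chain. Each later one uses the list $H$ produced by its predecessor.

The first component of each recorded pair is $Y$ or $Y'$. Append its second component to the corresponding partial chain, using the earlier chain for the first pair and the later chain for the last pair. The resulting sequence has the four properties.

The sequence for $q=Q$ has at most $2(2B+4)^Q$ members, and each costs polynomially many operations. □

The method can now be stated. For each shift $\sigma$, construct a chain exact for $4V+\eta$. Apply Proposition 3.4 successively with $\lambda=4V,\ 4V-\eta,\ \dots,\ \eta$. Among all the sets $Z_Q$ encountered which have at most $k+2Q$ points, return one with the least value of $f$.

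THEOREM 3.1. *Under (A), the method returns $Z\subset S$ with*

$$|Z|\le k+2Q,\qquad f(Z)\le(3+9\delta)f_k.$$

*For fixed $N$ the number of operations is polynomial in $m$.*

*Proof.* There are $4V/\eta=192mQ^2N$ prices for each shift, so the bound on operations follows from Proposition 3.4.

Fix an optimal solution with $k$ centres, and assign each $j$ to a nearest centre $o(j)$. Put $r_j=\gamma\|o(j)-a_j\|$. The sets $W_\sigma$ are disjoint, so some shift satisfies

$$\sum_{j:\ r_j\in W_\sigma}r_j\le\delta\sum_jr_j=\delta\gamma f_k.$$

This shift does not depend on $\lambda$. Consider its run. Sum (14) over the $k$ optimal clusters, and use Proposition 3.1 and $k\le m$. Every chain admissible for $\lambda$ then satisfies

$$f(Z_Q)+\lambda(|Z_Q|-k-2Q)\le(3+4\delta)\gamma f_k+2mQ^2\eta. \tag{18}$$

By (4), $3mQ^2\eta\le\delta f_k$, and hence

$$(3+4\delta)\gamma f_k+3mQ^2\eta\le(3+9\delta)f_k<4V. \tag{19}$$

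The first chain is admissible for $\lambda=4V$. By (18) and (19), it has $|Z_Q|\le k+2Q$. Along the run $|Z_Q|$ changes by at most one at a time.

If some chain has $|Z_Q|=k+2Q$, then (18) and (19) give the claim. Otherwise the last chain has $|Z_Q|<k+2Q$ and $\lambda=\eta$. Since $(k+2Q)\eta\le mQ^2\eta$, the claim again follows from (18) and (19). □

## 4. Clustering with a prescribed number of centres

Li and Svensson (2016) showed that a bounded surplus of centres can be removed in discrete $k$-median. Their reduction deletes candidate centres, which would destroy the convexity of $S$. We use instead the dichotomy employed by Cohen-Addad et al. (2025): either a few centres can be spared, or the instance is stable in the sense of Awasthi, Blum and Sheffet (2010). Local search is known to work well on stable discrete instances (Cohen-Addad and Schwiegelshohn, 2017). We need a version in which stability refers to $S$, while the search is confined to $T$.

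PROPOSITION 4.1. *Let (A) hold, $k\ge2$, $\nu>0$ and $f_{k-1}\ge(1+\nu)f_k$. Then one can find a $k$-tuple $L$ from $T$ with $f(L)\le(3+138\delta)f_k$. For fixed $N$ and $\nu$ the number of operations is polynomial in $m$.*

*Proof.* Start from the rough solution. A *move* replaces at most $34/(\delta\nu)$ entries by points of $T$. Make moves as long as one of them lowers $f$ by more than $\delta V/(16k)$. At most $16k/\delta$ moves are made, each found by polynomial enumeration. Let $L$ be the final tuple and $F=f_k>0$. Then $f(L)\le16F$, and no move lowers $f(L)$ by more than $\delta F/k$.

Fix an optimal solution $O$ with clusters $C_o$, $o\in O$. Let $\Delta_o$ be the distance from $o$ to the nearest other centre of $O$. Deleting $o$ raises the value by at most $|C_o|\Delta_o$, so

$$|C_o|\Delta_o\ge\nu F>0.$$

The closed balls with centres $o$ and radii $\Delta_o/3$ are pairwise disjoint. Put $u_j=D_j(O)$ and $v_j=D_j(L)$, so that $\sum_j(u_j+v_j)\le17F$.

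Call $o$ *cheap* if $\sum_{j\in C_o}(u_j+v_j)\le\delta\nu F$. At most $17/(\delta\nu)$ centres are not cheap. If $o$ is cheap, some $j\in C_o$ has $u_j+v_j\le\delta\Delta_o$. Hence there is an entry $z_o$ of $L$ with

$$\|z_o-o\|\le\delta\Delta_o,\qquad\|z_o-\hat o\|\le4\delta\Delta_o, \tag{20}$$

where $\hat o$ is given by (3) for $C=C_o$.

Call $o$ *good* if it is cheap and $z_o$ is the only entry of $L$ in its ball. Call it *bad* otherwise. As $L$ has $k$ entries, the number of cheap bad centres is at most the number of centres which are not cheap. So at most $34/(\delta\nu)$ centres are bad.

For each good $o$ consider the move which replaces $z_o$ by $\hat o$. If there are bad centres, consider also the *joint move* which replaces all the remaining entries by the points $\hat o$ with $o$ bad. There are at most $k$ moves in all, and each entry is removed in exactly one.

Let $j\in C_o$. We claim that the changes of $D_j$ under these moves sum to at most

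$$(3+\delta)u_j-v_j+8\delta(u_j+v_j). \tag{21}$$

Let $z$ be an entry nearest to $a_j$. Moves which keep $z$ do not increase $D_j$. There are three cases.

*The move which removes $z$ inserts $\hat o$.* By (3), it changes $D_j$ by at most $(3+\delta)u_j-v_j$.

*It does not insert $\hat o$, and $o$ is good.* Then $z$ is not the entry $z_o$, so $\Delta_o/3<\|z-o\|\le u_j+v_j$. The entry $z_o$ survives this move. By (20), the change is at most $u_j-v_j+3\delta(u_j+v_j)$.

*It does not insert $\hat o$, and $o$ is bad.* Then $z=z_{o'}$ for a good $o'\ne o$. We have

$$\Delta_{o'}\le\|o'-o\|\le\delta\Delta_{o'}+v_j+u_j,$$

so $\Delta_{o'}\le2(u_j+v_j)$. By (20), the move for $o'$ raises $D_j$ by at most $8\delta(u_j+v_j)$. The joint move changes $D_j$ by at most $(3+\delta)u_j-v_j$.

This proves (21). Summing over $j$ gives

$$-\delta F\le(3+\delta)F-f(L)+136\delta F.\qquad\square$$

THEOREM 4.1. *Let $\varepsilon>0$, and let (A) hold with $N=\max\{10,\lceil200/\varepsilon\rceil\}$. For every norm, every $S$ and every $p$, one can deterministically find a feasible point $x$ of (1) with*

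$$f(x)\le(3+\varepsilon)f_p.$$

*The number of operations is bounded by a polynomial in $m$ which depends only on $\varepsilon$.*

*Proof.* Put $K=2Q$ and $\nu=\delta/K$. If $p\le K$, enumerate the $p$-tuples from $T$ and use (3).

Let $p>K$. Run the method of Section 3 with $k=p-K$. Also run the search of Proposition 4.1 for each $k=p-K+1,\dots,p$; its running time does not depend on the stability hypothesis. Every result has at most $p$ centres. Return the best one, repeating centres if necessary.

If $f_{k-1}\le(1+\nu)f_k$ for all $k=p-K+1,\dots,p$, then $f_{p-K}\le e^\delta f_p$, and Theorem 3.1 applies. Otherwise take the largest such $k$ with $f_{k-1}>(1+\nu)f_k$. Then $f_k\le e^\delta f_p$, and Proposition 4.1 applies. In both cases the returned value is at most

$$e^\delta(3+138\delta)f_p\le(3+200\delta)f_p.\qquad\square$$

REMARK 4.1. Let the data be rational, the norm be the 1-norm or the max-norm, and $S$ be a polytope given by rational inequalities. Then $c_J$ is found exactly by a linear program which depends only on $J$ and the input. Every centre used is such a point. Hence all distances, prices, levels and numbers $\theta_j^q$ have polynomial length, and the method runs in polynomial time in the usual sense. The unconstrained problem is included, since $S$ may be a box containing the data.

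REMARK 4.2. Apart from (A), the proof uses only the triangle inequality and the existence of minimizers. Theorem 4.1 therefore holds for any compact set of admissible centres in any metric space where (A) is available.

## 5. Exact thresholds for a fixed number of centres

For fixed $p$ the factor 3 can be improved. Let $\varepsilon\in(0,1)$, take $V$ from (4) with $k=p$, and put $\zeta=\varepsilon V/(16m)$. For each $l=1,\dots,p$ choose an index $i_l\in I$ and a multiple $R_l$ of $\zeta$ in $[0,V+\zeta]$. Put

$$A_{lj}=\|a_j-a_{i_l}\|+R_l.$$

Consider the following convex program in $x,y,z$:

$$\begin{gathered}
\sum_{l,j}z_{lj}\longrightarrow\min\quad\text{subject to}\quad x_l\in S,\quad y_{lj}\ge0,\quad\sum_ly_{lj}=1,\\
y_{lj}A_{lj}\le3z_{lj},\qquad\|x_l-a_j\|\le z_{lj}+(1-y_{lj})A_{lj}.
\end{gathered} \tag{22}$$

THEOREM 5.1. *Among the at most $(18m^2/\varepsilon)^p$ programs (22) there is one all of whose optimal solutions satisfy*

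$$f(x)\le\Big(3-\frac2p+\varepsilon\Big)f_p.$$

*In the setting of Remark 4.1, such a point $x$ can be found in polynomial time for fixed $p$.*

*Proof.* Let $(x,y,z)$ be feasible for (22), and put $g_j=\min_l\|x_l-a_j\|$. Multiplying the last constraint by $y_{lj}$ gives

$$y_{lj}g_j\le y_{lj}z_{lj}+3(1-y_{lj})z_{lj}=(3-2y_{lj})z_{lj}.$$

The function $y/(3-2y)$ is convex on $[0,1]$. By Jensen's inequality,

$$\sum_lz_{lj}\ge g_j\sum_l\frac{y_{lj}}{3-2y_{lj}}\ge\frac{g_j}{3-2/p}.$$

Thus $f(x)\le(3-2/p)\sum_{l,j}z_{lj}$.

Now take optimal centres $o_l$ with clusters $C_l$. If $C_l\ne\emptyset$, choose $i_l\in C_l$ minimizing $\rho_l=\|o_l-a_{i_l}\|$, and choose $R_l\in[\rho_l,\rho_l+\zeta]$. If $C_l=\emptyset$, copy $o_l$, $i_l$ and $R_l$ from a nonempty cluster. Then $\|o_l-a_j\|\le A_{lj}$ for all $j$, and $A_{lj}\le3\|o_l-a_j\|+\zeta$ for $j\in C_l$.

Put $x_l=o_l$. For $j\in C_l$ put $y_{lj}=1$ and $z_{lj}=\|o_l-a_j\|+\zeta/3$. For $j\notin C_l$ put $y_{lj}=z_{lj}=0$. This point is feasible and has value $f_p+m\zeta/3\le(1+\varepsilon/3)f_p$, which proves the bound.

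In the setting of Remark 4.1 the programs (22) can be written as linear programs. We solve all of them and keep the best $x$. □

For the lower bound we use the following theorem of Guruswami and Lee (2018). *For all integers $t,p\ge2$ and every $\mu>0$, it is NP-hard to distinguish between the following cases for a $tp$-uniform hypergraph:*

(Y) *the vertices can be coloured with $p$ colours so that each colour occurs at least $t-1$ times in each edge;*

(N) *every set containing at least a fraction $\mu$ of the vertices contains an edge.*

The use of colouring problems for clustering in the max-norm comes from Cohen-Addad et al. (2021), who encode a graph in the data. Here the hypergraph is encoded in $S$.

THEOREM 5.2. *Let $p\ge2$ and $\varepsilon>0$ be fixed. Unless P = NP, no polynomial-time algorithm solves (1) within the factor $3-2/p-\varepsilon$ for the max-norm and all polytopes $S$ given by rational inequalities. When $p$ is part of the input, the same is true of the factor $3-\varepsilon$.*

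*Proof.* Take a $tp$-uniform hypergraph with vertices $1,\dots,n$. Put $m=n$ and

$$a_i=e_i+\big(\tfrac12,\dots,\tfrac12\big),\qquad S=\Big\{c\in[0,1]^n\ \Big|\ \sum_{i\in E}c^{(i)}\le t+p-1\text{ for each edge }E\Big\}.$$

Here $e_i$ is the $i$th unit vector and $c^{(i)}$ is the $i$th coordinate of $c$. For $c\in[0,1]^n$ we have $\|c-a_i\|_\infty=3/2-c^{(i)}$. Therefore

$$f(x)=\frac{3n}2-\sum_{i=1}^n\max_lx_l^{(i)}.$$

In case (Y) each colour occurs at most $tp-(p-1)(t-1)=t+p-1$ times in an edge. So the indicator vectors of the $p$ colour classes lie in $S$, and $f_p=n/2$.

In case (N) put

$$\tau=\frac{t+p-1}{tp}\le\frac1p+\frac1t.$$

For $c\in S$ the set $\{i\mid c^{(i)}>\tau\}$ contains no edge, so it has fewer than $\mu n$ elements. Hence every feasible $x$ satisfies $\sum_i\max_lx_l^{(i)}\le(\tau+p\mu)n$, and

$$f_p\ge\frac n2\Big(3-\frac2p-\frac2t-2p\mu\Big).$$

Choose $t$ and $\mu$ with $2/t+2p\mu<\varepsilon$. An algorithm with the factor $3-2/p-\varepsilon$ would then distinguish (Y) from (N). The last assertion follows by taking $p$ large. □

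## 6. Conclusions

Whenever the one-centre case of (1) can be solved accurately, the general case can be solved within the factor $3+\varepsilon$ with polynomial work. For fixed $p$, convex programming gives $3-2/p+\varepsilon$. Unless P = NP, neither constant can be lowered for the max-norm over polytopes. In this sense a truncation to polynomially many convex pieces achieves the best worst-case guarantee available to any polynomial method for (1).

The results are theoretical. The degree of the polynomial in Theorem 4.1 is exponential in $1/\varepsilon$, and no numerical experiments are reported. The lower bound uses both the max-norm and the constraint set. We do not claim that 3 is optimal for the 1-norm or the 2-norm. For the max-norm without constraints, the threshold is now known to lie between 2 and 3, and we do not determine it.

## References

Ahmadian, S., Norouzi-Fard, A., Svensson, O. and Ward, J. (2020), Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms, *SIAM J. Computing* 49(4).

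Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K. and Pandit, V. (2004), Local search heuristics for $k$-median and facility location problems, *SIAM J. Computing* 33(3): 544–562.

Awasthi, P., Blum, A. and Sheffet, O. (2010), Stability yields a PTAS for $k$-median and $k$-means clustering, *Proc. FOCS*, 309–318.

Buhai, R.-D., Cohen-Addad, V., Fleischmann, H., Gupta, A., Jubés Monforte, A., Pittu, M.R., Stouras, M., Svensson, O. and Vogl, L. (2026), A better-than-2 approximation for $k$-median, Parts I and II, arXiv:2610.18144 and arXiv:2610.17172.

Byrka, J., Guo, Y., Hu, Y.S., Li, S., Shin, Y., Vajanopath, P., Wan, C. and Wang, Z. (2026), Iterative randomized rounding for $k$-median in general and Euclidean metrics, arXiv:2610.31229.

Chakrabarty, D., Negahbani, M. and Sarkar, A. (2022), Approximation algorithms for continuous clustering and facility location problems, *Proc. ESA*; arXiv:2206.15105.

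Cohen-Addad, V., Grandoni, F., Lee, E., Schwiegelshohn, C. and Svensson, O. (2025), A $(2+\varepsilon)$-approximation algorithm for metric $k$-median, *Proc. STOC*; arXiv:2503.10972.

Cohen-Addad, V., Karthik C. S. and Lee, E. (2021), On approximability of clustering problems without candidate centers, *Proc. SODA*; arXiv:2010.00087.

Cohen-Addad, V. and Schwiegelshohn, C. (2017), On the local structure of stable clustering instances, *Proc. FOCS*; arXiv:1701.08423.

Demyanov, V.F., Bagirov, A.M. and Rubinov, A.M. (2002), A method of truncated codifferential with application to some problems of cluster analysis, *Journal of Global Optimization* 23: 63–80.

Gonzalez, T.F. (1985), Clustering to minimize the maximum intercluster distance, *Theoretical Computer Science* 38: 293–306.

Guruswami, V. and Lee, E. (2018), Strong inapproximability results on balanced rainbow-colorable hypergraphs, *Combinatorica* 38: 547–599; ECCC TR14-043.

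Hochbaum, D.S. and Maass, W. (1985), Approximation schemes for covering and packing problems in image processing and VLSI, *J. ACM* 32(1): 130–136.

Jain, K., Mahdian, M., Markakis, E., Saberi, A. and Vazirani, V.V. (2003), Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP, *J. ACM* 50(6): 795–824.

Li, S. and Svensson, O. (2016), Approximating $k$-median via pseudo-approximation, *SIAM J. Computing* 45(2): 530–547.

Mettu, R.R. and Plaxton, C.G. (2003), The online median problem, *SIAM J. Computing* 32(3): 816–832.

OpenAI (2026), The approximation threshold for metric $k$-median, preprint, github.com/openai/math.
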